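# A Strategic Buyer Can Be Easier Than a Truthful One in Repeated Contextual Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated contextual posted-price auctions with one strategic buyer whose valuation is an unknown Lipschitz function of a $d$-dimensional context. The optimal regret against a truthful buyer is $\Theta(T^{d/(d+1)})$, and existing algorithms for strategic buyers aim to match it. We show that this rate can be beaten when the contexts are i.i.d. and the buyer knows their distribution. For discount $\gamma$ and patience $H=1/(1-\gamma)\le T$, the minimax regret is $H+(T/H)^{d/(d+1)}$ up to logarithmic factors. As patience grows, the regret therefore first *falls*, down to about $T^{d/(2d+1)}$, which is below $\sqrt T$ in every dimension. For $d=1$ we also find the exact order: $\Theta(\sqrt{T/\log T})$ for every fixed $\gamma\in(0,1)$, against $\Theta(\sqrt T)$ for $\gamma=0$.

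## 1. Introduction

An ad exchange often sells a long stream of different impressions to the same advertiser. The exchange wants to learn what each impression is worth, and the advertiser knows that his decisions affect later prices. Drutsa (2020) studied the non-parametric version of this problem, in which the valuation is any Lipschitz function of the good's features. His algorithm PELS has regret $O(T^{d/(d+1)})$. This matches the lower bound of Mao et al. (2018) for a truthful buyer.

The buyer in that model plans with a distribution $D$ of future goods, which need not resemble the goods that actually arrive. PELS makes no use of these beliefs. It splits the feature space into isolated boxes and neutralizes the buyer's foresight in each, at the price of a factor that grows faster than $H^2$.

We ask: *if the buyer's beliefs are right, is he really at least as hard to learn from as a truthful buyer?* He is not, for two different reasons.

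First, a buyer who expects future surplus will put up with occasional overpricing. A seller who knows the valuation to accuracy $\varepsilon$ then needs to concede only $\varepsilon/H$ per round, instead of $\varepsilon$. We turn this into a deterministic, horizon-independent algorithm that does not know the context distribution and has regret
$$O\big(H\log^2(2H)+(LT/H)^{d/(d+1)}\big)$$
for $L$-Lipschitz valuations (Th. 1). We prove a lower bound that is tight up to logarithmic factors in $T$, $H$ and $L$ together (Th. 2).

Second, a forward-looking buyer's decision depends on his whole valuation function, so one rejection can be made to carry order $\log T$ useful bits. For $d=1$ this gives the exact rate $\Theta(\sqrt{T/\log T})$ at every fixed positive discount, however small (Th. 3).

## 2. Setup of Repeated Contextual Auctions

Let $\mathbb X=[0,1]^d$ and $L\ge1$. The buyer has a private valuation $v:\mathbb X\to[0,1]$ that is $L$-Lipschitz in the $\ell_\infty$-norm. In round $t=1,\dots,T$, both parties see a context $x_t$, the seller posts a price $p_t\ge0$, and the buyer accepts ($a_t=1$) or rejects ($a_t=0$). The seller commits to her algorithm in advance. A randomized algorithm tosses fresh public coins at the start of each round.

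The buyer has a discount $\gamma\in[0,1)$ and *patience* $H=1/(1-\gamma)$. He believes that future contexts are i.i.d. from $D$. After every history he maximizes
$$\mathbb E_D\sum_{s=t}^T\gamma^{s-t}a_s\,(v(x_s)-p_s).$$
The case $\gamma=0$ is the truthful buyer. Our upper bounds hold however he breaks ties.

We depart from Drutsa (2020) by assuming that the actual contexts are i.i.d., from an arbitrary distribution $P$. Let $\beta$ be the total variation distance between $P$ and $D$. The regret is
$$R=\mathbb E_P\sum_{t=1}^T\big(v(x_t)-a_tp_t\big).$$
The minimax regret under correct beliefs is $R^*=\sup_P\inf_{\mathcal A}\sup_v R$, where $D=P$ and ties are broken against the seller. Here the algorithm $\mathcal A$ may depend on $P$, $\gamma$ and $T$.

## 3. Related Work and Background

**Related Work.** Strategic regret was introduced by Amin et al. (2013), who proved an $\Omega(H)$ lower bound. For a fixed value without contexts, upper bounds were improved by Mohri & Munoz (2014), Drutsa (2017) and Haghtalab et al. (2022), and Zuo (2026) obtained $\Theta(H)$ with menus. Amin et al. (2014) and Golrezaei et al. (2019) treat random contexts with parametric valuations. All these bounds get worse as the buyer becomes more patient.

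The closest works are Mao et al. (2018) and Drutsa (2020). We do not contradict the optimality of PELS, which concerns the worst case over beliefs (see Sec. 7.1).

**Background on Techniques.** It is well known that a seller who *knows the distribution of values* gains by linking sales over time (Jackson & Sonnenschein, 2007; Ashlagi et al., 2016; Balseiro et al., 2018; Agrawal et al., 2018). Vanunts & Drutsa (2019) exploit unequal discounts under a known prior, and Braverman et al. (2021) study a single buyer whose total value is known. Our subscriptions use the linking idea. What is new is its effect on the minimax rate of learning.

We take partition refinement from Mao et al. (2018) and the use of delays from Haghtalab et al. (2022). Sec. 6 borrows three ideas from other fields:

- a rare costly signal can carry many bits (Verdú, 1990);
- a vector can be approximated greedily by random Gaussian directions (Mallat & Zhang, 1993; Venkataramanan et al., 2014);
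- rare defects can be found by testing groups (Dorfman, 1943).

## 4. Subscription Pricing

### 4.1. Auxiliary Definitions

To *block* a round is to post the price $2$ and ignore the answer.

The buyer can always secure zero and earns at most $1$ per round. Hence his optimal continuation value exceeds the optimal value of the next $\tau$ rounds alone by an amount in $[0,\gamma^\tau H]$. We call this the *truncation bound*. It immediately gives the following known fact.

**Proposition 1.** *Suppose that $a_t$ has no effect on the prices of the next $\tau$ rounds. Then the buyer accepts if $v(x_t)-p_t>\gamma^\tau H$ and rejects if $v(x_t)-p_t<-\gamma^\tau H$.*

Fix a power of two $K=2^k\ge\max\{H,2\}$, and put $S=\sum_{s=1}^K\gamma^s$. Since $\gamma^K\le1/e$,
$$H/2\le S+1\le H\qquad\text{and}\qquad\gamma^{Kk}H\le1.\tag{1}$$

**Definition 1.** A *tariff* consists of a set $A\subseteq\mathbb X$, a function $u:A\to[0,1]$ and a *width* $\varepsilon\in(0,1]$. It is *valid* if $u\le v\le u+\varepsilon$ on $A$, and $u(x)=v(x)$ only where $v(x)=0$. The *price at level $q$* is $u(x)+\varepsilon q$. We write
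$$z_q(x)=\mathbb I_A(x)\Big(\frac{v(x)-u(x)}{\varepsilon}-q\Big),\qquad m(q)=\mathbb E_D\,z_q .$$

For a valid tariff and $q\in[0,1]$, we have $z_q\in[-q,1-q]$. The function $m$ is 1-Lipschitz, and $m(1)\le0$.

### 4.2. Notion of a Run

A *run* sells goods under one valid tariff and is cut off after a deterministic number $n$ of rounds. Some of its rounds may be *reserved* for another purpose, subject to two conditions.

- Whether round $t$ is reserved depends only on $x_1,\dots,x_t$. Any $K$ consecutive rounds of the run contain at most one reserved round.
- Decisions in the run's unreserved rounds affect only the prices in those rounds. Decisions in its reserved rounds do not affect these prices.

The buyer therefore maximizes his surplus from the unreserved rounds separately from everything else.

An unreserved round is *open* if $x_t\in A$, and is blocked otherwise. All instructions below concern unreserved rounds, but durations count all rounds.

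**Definition 2.** A *subscription at level $q$* is an interval of rounds in which each open round is priced at level $q$. If $q>0$, a rejection in an open round cancels the subscription, and its remaining rounds are blocked.

A run has a *fee* $F\ge7$. We use $F=7$ except in Sec. 7.3. The run starts with $\ell=0$ and performs the following steps for $i=1,\dots,k$, with $q=\ell+2^{-i}$.

1. Wait for an open round and price it at level $F$.
2. If the buyer pays, give him a *trial*: a subscription at level $q$ for the next $K$ rounds. Otherwise block these $K$ rounds.
3. In both cases, offer a subscription at level $\ell$ for the next $Kk$ rounds.
4. If he paid in step 1, set $\ell=q$.

The rest of the run is one subscription at level $\ell$.

### 4.3. Localization of the Buyer's Mean Surplus

**Proposition 2.** *Let rounds $t+1,\dots,t+K$ of a run form a subscription at level $q\in(0,1]$. Let $\varepsilon W$ be its value to the buyer in round $t$. Then $m(q)S-1\le W\le m(q)_+S+2$.*

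*Proof.* The buyer chooses when to cancel. Until then he collects $\gamma^{s-t}z_q(x_s)$ in each unreserved round $s$. Including the reserved round, if there is one, changes this sum by at most $1$. So it suffices to show that, without reserved rounds, the value lies between $m(q)S$ and $m(q)_+S+1$.

Never cancelling gives $m(q)S$. The optimal value is $W_K$, where $W_0=0$ and $W_{j+1}=\gamma\,\mathbb E_D(z_q+W_j)_+$. Put $S_j=\sum_{s=1}^j\gamma^s$ and suppose that $W_j\le1+m(q)_+S_j$. Since $z_q\ge-1$,
$$W_{j+1}\le\gamma\big(m(q)+1+m(q)_+S_j\big)\le1+m(q)_+S_{j+1}.\qquad\square$$

Call a round *steady* if it belongs to a level-$\ell$ subscription (from step 3, or the final one) and at least $K$ more rounds of that subscription follow within the run. The next statement shows that paying the fee certifies a level at which the buyer will not cancel.

**Proposition 3.** *(a) Suppose that step 2 fits within the run. If the buyer pays the fee, then $m(q)S\ge F-4$. If he refuses, then $m(q)S\le F+2$.*

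*(b) The regret of every open steady round is $\varepsilon z_\ell(x_t)$.*

*Proof.* (a) Step 3 is the same after both decisions, and an unreserved round yields at most $\varepsilon$. In units of $\varepsilon$, the advantage of paying is therefore $z_0(x_t)-F+W+\delta$, where $|\delta|\le\gamma^{Kk}H\le1$. Paying implies $W\ge F-2$, and refusing implies $W\le F+1$. Apply Prop. 2.

(b) If $\ell=0$, the decision has no consequences. The buyer then accepts unless $v(x_t)=u(x_t)=0$, and the claim holds either way.

If $\ell>0$, he has paid the fee for this level, so $m(\ell)S\ge3$. By Prop. 2, accepting is worth at least $-1+(3-1)>0$ within this subscription, while cancelling is worth $0$. So he accepts in all its open steady rounds. $\square$

**Proposition 4.** *Let $F=7$, and let $Q$ be the number of reserved rounds. Given the history before a run, its expected regret is at most*
$$6Kk+n\varepsilon\Big(\frac{21}H+\beta\Big)+nP(\mathbb X\setminus A)+2\,\mathbb EQ .$$

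*Proof.* A refused level $q$ has $m(q)S\le9$ and $m(q)\le1$. By (1), $m(q)\le10/(S+1)\le20/H$. After $i$ iterations, $\ell+2^{-i}$ is either $1$ or a refused level. Hence
$$\mathbb E_P\,z_\ell\le m(\ell)+\beta\le2^{-i}+20/H+\beta.\tag{2}$$

At most $k+Kk+(k+1)K\le4Kk$ open rounds are not steady, and every round costs at most $1$. By Prop. 3(b), the regret of the run is at most
$$4Kk+2Q+\#\{t:x_t\notin A\}+\varepsilon\sum_{t\text{ steady}}z_\ell(x_t).$$
Whether $t$ is steady, and its level, are determined before $x_t$ is drawn. So (2) applies to each term of the sum. The terms $2^{-i}$ contribute at most $2Kk$ over all executions of step 3. In the final subscription, $2^{-k}\le1/H$. $\square$

## 5. Subscription Lipschitz Search

We now define the algorithm *Subscription Lipschitz Search* (SLS), whose parameters are $K$ and $L$. The boxes of *depth* $i$ form the regular partition of $\mathbb X$ into $N_i=(\lceil4L\rceil2^i)^d$ cubes. On each of them, $v$ varies by at most $2^{-i}/4$.

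SLS works in epochs $j=1,2,\dots$. Epoch $j$ is a run under a tariff of width $\varepsilon_j=2^{1-j}$. The first tariff has $A=\mathbb X$ and $u=0$. The reserved rounds, called *queries*, build the next tariff from scratch.

Epoch $j$ consists of windows $i=1,\dots,j$. Window $i$ has $w_{ij}$ rounds and is followed by $\tau_j$ rounds without queries, where
$$w_{ij}=18K2^jN_i\,(j-i+1)^2,\qquad\tau_j=K(j+k+4).$$
In window $i$, let $X$ be the depth-$i$ box containing $x_t$. Let $u'$ be this epoch's estimate for the parent of $X$, with $u'=0$ at depth $0$.

- Round $t$ is a query if $X$ has had fewer than $8$ queries in this window and none of the previous $K2^j$ rounds of the epoch was a query.
- The $r$-th query in $X$ has price $u'+r2^{-i}/4$.
- After the window, $X$ gets the estimate $u^X=\big(u'+(r^*/4-3/8)2^{-i}\big)_+$, where $r^*$ is the largest accepted index, or $0$ if there is none.

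A box is *complete* if it and all its ancestors of positive depth received $8$ queries in this epoch. In the next tariff, $A$ is the union of the complete depth-$j$ boxes $X$, and $u=u^X$ on each of them. Both conditions of Sec. 4.2 hold by construction.

### 5.1. Regret of the SLS Algorithm

**Lemma 1.** *Every tariff used by SLS is valid.*

*Proof.* By Prop. 1, queries are answered truthfully up to an error $\gamma^{\tau_j}H\le2^{-j-4}$. Let $X$ be complete of depth $i$, and put $\delta=2^{-i}$ and $p=u'+r^*\delta/4$. By induction on depth, $u'\le v\le u'+2\delta$ on $X$. We claim that
$$p-3\delta/8<v\le p+5\delta/8\quad\text{on }X.$$
The left inequality follows from the acceptance of query $r^*$, or from $v\ge u'$ if $r^*=0$. The right one follows from the rejection of query $r^*+1$, or from $v\le u'+2\delta$ if $r^*=8$. Thus $u^X\le v\le u^X+\delta$, with equality on the left only at zero. $\square$

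**Lemma 2.** *The tariff built in epoch $j$ satisfies $\mathbb E\,P(\mathbb X\setminus A)\le2\varepsilon_{j+1}/K$.*

*Proof.* Window $i$ has at most $8N_i$ queries. The spacing rule therefore excludes at most $(8N_i+1)K2^j\le w_{ij}/2$ of its rounds. In any other round, the conditional probability of a query is the current mass of the boxes with fewer than $8$ queries.

This mass never increases. If $\pi_i$ is its final value, then $8N_i\ge(w_{ij}/2)\,\mathbb E\pi_i$. So $\mathbb E\pi_i\le2^{-j}/(K(j-i+1)^2)$. Sum over $i$. $\square$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d,L,T,P,D,v$ and every discount with $H\le K$, SLS has regret*
$$R\le C\left[K\log^2K+\Big(\frac KH+K\beta\Big)\min\Big\{\frac TK,\Big(\frac{LT}K\Big)^{\frac d{d+1}}\Big\}\right].$$

*Proof.* Let $n_j$ be the number of rounds played in epoch $j$. They include at most $1+n_j/(K2^j)$ queries. By Prop. 4 and Lemmas 1 and 2, the epoch costs at most
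$$6Kk+2+n_j\varepsilon_j(24/H+\beta).\tag{3}$$

Put $\Phi=(\lceil4L\rceil T/K)^{d/(d+1)}$ and $\Phi'=\min\{\Phi,T/K\}$. Then $N_j\le\Phi$ if and only if $2^{-j}\ge K\Phi/T$. The full length of epoch $j$ lies between $K2^jN_j$ and $216K2^jN_j+j\tau_j$.

Epochs with $N_j\le\Phi$ thus contribute at most $864K\Phi+O(Kk)$ to $\sum_jn_j\varepsilon_j$. The others contribute at most $2K\Phi$. The sum is also at most $T$, so it is $O(K\Phi'+Kk)$.

If epoch $j$ is completed, then $K2^jN_j\le T$, which gives $2^j\le N_j\le\Phi'$. Hence at most $1+\log_2\max\{1,\Phi'\}$ epochs begin. Apply $a\log_2x\le x+a\log_2a$ with $a=Kk$. It shows that the terms $6Kk+2$ in (3) sum to $O(\Phi'+K\log^2K)$. $\square$

### 5.2. Near-Optimality of the SLS Algorithm

**Theorem 2.** *For all $d$, $L\ge1$, $\gamma\in[0,1)$ and $T\ge\max\{H,2\}$,*
$$R^*\ge\max\left\{\frac H8,\ \frac1{192}\min\Big\{\frac TH,\Psi\Big\}\right\},\qquad\Psi=\frac{(LT/H)^{d/(d+1)}}{(\ln T)^{1/(d+1)}}.$$
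*The bound holds for every tie-breaking rule.*

*Proof.* Let $U_t\ge0$ be the buyer's optimal value once he has seen $x_t$ and $p_t$, with $U_{T+1}=0$. His beliefs are correct, so $\mathbb EU_t=\mathbb E\,a_t(v(x_t)-p_t)+\gamma\,\mathbb EU_{t+1}$. Summing over $t$ gives
$$R=\mathbb E\sum_t(1-a_t)v(x_t)+\mathbb EU_1+\frac1H\sum_{t\ge2}\mathbb EU_t.\tag{4}$$

*The bound $H/8$* is essentially that of Amin et al. (2013). If the buyer $v\equiv1/2$ rejects $Z$ times in expectation, the regret against him is at least $Z/2$. By imitating him, the buyer $v\equiv1$ obtains $\mathbb EU_1\ge(H/2-Z)/2$. One of the two regrets is at least $H/8$.

*The instance for the second bound.* Put $\varepsilon=\min\{1,H\Psi/T\}/48$. A grid of spacing $2\varepsilon/L$ contains $n$ disjoint pairs of points, where
$$n\ge\tfrac13\big(L/(2\varepsilon)\big)^d\ge\max\{8,\tfrac13\Psi\ln T\}.$$
Let $P$ be uniform on these $2n$ points. For $\sigma\in\{\pm1\}^n$, let $v_\sigma$ equal $\frac12+\varepsilon\sigma_i$ and $\frac12-\varepsilon\sigma_i$ at the two points of pair $i$. Each $v_\sigma$ extends to an $L$-Lipschitz valuation, and all of them have the same mean.

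Draw $\sigma$ uniformly, and let $Z$ be the expected number of rejections. By (4),
$$R\ge\frac Z4+\frac1H\sum_t\mathbb EU_t.\tag{5}$$

*Few rejections reveal little.* Only the decisions carry information about $\sigma$. By the chain rule and concavity of entropy, the mutual information $I$ between $\sigma$ and the whole history satisfies
$$I\le Z\ln(eT/Z)\le Z\ln T+1.$$
If $I>n/4$, then $R\ge Z/4\ge n/(32\ln T)\ge\Psi/96$, and we are done. So assume $I\le n/4$.

Fix $t$, and let $\theta_i$ be the posterior probability of $\sigma_i=1$ before round $t$. Seeing $x_t$, the new coins and $p_t$ does not change the posterior. Independence of the signs and Pinsker's inequality give $\sum_i\mathbb E(\theta_i-\frac12)^2\le I/2$.

Draw $\sigma'$ from the posterior, conditionally independently of $\sigma$, and put $\Delta=v_\sigma-v_{\sigma'}$. Then
$$\mathbb E\,\Delta(x_t)_+=\frac{2\varepsilon}n\sum_i\mathbb E\,\theta_i(1-\theta_i)\ge\frac\varepsilon4.\tag{6}$$

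*Hidden information earns a rent.* Let $Z_t^{\sigma'}$ be the conditional expectation of $\sum_{s\ge t}\gamma^{s-t}(1-a_s)$ when type $\sigma'$ plays on from the current history. Type $\sigma$ can copy that play. Since $|\Delta|\le2\varepsilon$, and $\Delta$ has mean zero in every future round,
$$U_t^\sigma\ge U_t^{\sigma'}+\Delta(x_t)-2\varepsilon Z_t^{\sigma'}.$$
Both values are nonnegative, so $U_t^\sigma\ge\Delta(x_t)_+-2\varepsilon Z_t^{\sigma'}$.

The types $\sigma'$ and $\sigma$ have the same joint law with the history. Hence $\sum_t\mathbb EZ_t^{\sigma'}\le HZ$. Now (5) and (6) give
$$R\ge\frac Z4+\frac{\varepsilon T}{4H}-2\varepsilon Z\ge\frac{\varepsilon T}{4H}=\frac1{192}\min\Big\{\frac TH,\Psi\Big\}.\qquad\square$$

Taking the least admissible $K$ in Th. 1 yields the minimax rate.

**Corollary 1.** *For $T\ge\max\{H,2\}$, up to factors polylogarithmic in $T$,*
$$R^*\asymp H+\min\{T/H,\ (LT/H)^{d/(d+1)}\}.$$
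*For fixed $d$ and $L$, this expression is smallest at $H\asymp T^{d/(2d+1)}$, where it has order $T^{d/(2d+1)}$.*

## 6. The Exact Rate for a Fixed Discount

The logarithm in Th. 2 allows each rejection to reveal about $\ln T$ nats. In dimension one, the seller can actually extract that much.

**Theorem 3.** *Let $d=1$, and fix $L\ge1$ and $\gamma\in(0,1)$. Then $R^*=\Theta\big(\sqrt{T/\log T}\big)$.*

The lower bound is Th. 2. For the upper bound we build a randomized algorithm that knows $P$, $\gamma$ and $T$. Throughout this section $T$ is large, and constants depend only on $L$ and $\gamma$.

Put $\lambda=\ln T$. Choose powers of two $N\asymp\sqrt{T\lambda}$ and $n_0\asymp N/\lambda^3$, and an integer $\tau=O(\lambda)$ with $\gamma^\tau H\le1/T$. Our target is regret $O(N/\lambda+T/N)$.

### 6.1. Coarse Localization

For a power of two $n$, cut $[0,1]$ at the multiples of $1/n$ and at the corresponding quantiles of $P$. The cut points and the open intervals between them are the *cells* of a partition $\mathcal C_n$. These partitions are nested, and $\mathcal C_n$ has at most $4n+4$ cells. Each cell is either a point or has length and mass at most $1/n$.

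Divide $[0,1]$ into $\lceil T^{0.8}\rceil$ equal intervals, and use the $\lceil T^{0.45}\rceil$ heaviest of them to refine $\mathcal C_{n_0}$. This gives $O(n_0)$ intervals, which we call *parts*. Let $Y$ be the union of the parts of mass at least $T^{-0.9}$. Its complement has mass $O(T^{-0.4})$. The *channel* is the union of the parts in $Y$ of length at most $T^{-0.8}$. Its mass is at least $T^{-0.35}/2$.

The following rule applies throughout the game. The first $\lceil\log_2T\rceil$ unblocked visits to a part $B$ perform a bisection of the price range $[0,1]$, and each is followed by $\tau$ blocked rounds. These visits and blocked rounds cost $O(n_0\lambda^2)=O(N/\lambda)$ in total.

If the bisection ends with lower endpoint $b$, set $u=(b-L|B|-3/T)_+$ on $B$. By Prop. 1,
$$0\le v-u\le2L|B|+5/T\quad\text{on }B,\tag{7}$$
and either $v-u\ge2/T$ or $u=0$.

From then on, $u$ is the default price in $B$. The answer to a default price is ignored, so such a round has regret exactly $v-u=O(1/n_0)$.

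Write $[f]_G=\int_{G\cap Y}f\,dP$ and $\pi_G=[1]_G$. We disregard cells with $\pi_C=0$. By (7),
$$[v-u]_C=O(n_0^{-2})\quad\text{for all }C\in\mathcal C_n,\ n\ge n_0.\tag{8}$$

### 6.2. Many Bits from One Rejection

Everything below starts once $u$ is known on all of $Y$. Unmarked norms are Euclidean.

**Lemma 3.** *Let $G_1,\dots,G_M$ be disjoint sets, possibly empty, with $T^{0.4}\le M\le T^{0.505}$. Let $p\ge u$ be a known function on $Y$, and put $\rho_j=[\min\{v,p\}-u]_{G_j}$. Suppose that the seller has an estimate $\hat\rho$ with $\|\hat\rho-\rho\|\le r$, for a known $r\ge T^{-0.79}$.*

*Then, with probability at least $1-1/T$, she obtains an estimate within $r/2$ or the game ends first. She uses $O(T^{0.57})$ of the probes defined below, and only $O(M/\lambda)$ of them are rejected.*

*Proof.* A *probe* has public parameters $g\in[0,1]^M$ and $\theta\ge0$. The seller waits for an unblocked round $t$ with $x_t$ in the channel and posts $u(x_t)+\gamma\theta$. If the buyer rejects and $x_{t+1}\in G_j\cap Y$, then with probability $g_j$ she posts $p(x_{t+1})$ instead of $u(x_{t+1})$, and ignores the answer. She makes no other use of $a_t$, and starts no new probe or stage, for $\tau$ rounds.

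We have $(v-u)-(v-p)_+=\min\{v,p\}-u$. So rejection lowers the buyer's expected surplus in round $t+1$ by $g\cdot\rho$. By (7) and the truncation bound, the advantage of accepting is
$$\gamma(g\cdot\rho-\theta)+O(T^{-0.8}).$$
A probe thus compares $g\cdot\rho$ with $\theta$ to within $O(T^{-0.8})$, and rejection means "smaller". For $\theta<0$ no probe is needed, and we record an acceptance.

First find $\sum_j\rho_j$ to within $O(T^{-0.8})$ by bisection, using $O(\lambda)$ probes. Then, for $\|\xi\|_\infty\le\lambda$, the choice $g_j=(1+\xi_j/\lambda)/2$ compares $\xi\cdot\rho$ with any threshold to within $O(\lambda T^{-0.8})=o(r)$.

Put $s=\sqrt{\lambda/10}$ and $b=rs/4$, and let $e=\hat\rho-\rho$ denote the current error. Repeat the following $\lceil T^{0.57}\rceil$ times.

1. Draw a standard Gaussian $\xi\in\mathbb R^M$. Skip it if $\|\xi\|_\infty>\lambda$ or $\|\xi\|^2>2M$, which has probability $o(1/T)$.
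2. Compare $\xi\cdot\rho$ with $\xi\cdot\hat\rho-3b/2$.
3. On rejection, subtract $b\xi/(2M)$ from $\hat\rho$.

A rejection implies $\xi\cdot e\ge b$, so the update lowers $\|e\|^2$ by at least $b^2/(2M)$. Hence there are at most $2Mr^2/b^2=320M/\lambda$ such rejections.

Conversely, $\xi\cdot e\ge2b$ forces a rejection. A standard Gaussian exceeds $s$ with probability at least $2T^{-0.06}$. So, while $\|e\|>r/2$, each repetition is rejected with conditional probability at least $T^{-0.06}$. The probability that $\|e\|>r/2$ at the end is therefore at most the probability that a binomial variable with mean at least $T^{0.51}$ does not exceed $320M/\lambda$. By the Chernoff bound, this is less than $1/T$. $\square$

### 6.3. Proof of Theorem 3

The algorithm has three stages and calls Lemma 3 $O(\log^2\lambda)$ times. Failures add $O(\log^2\lambda)$ to the regret, so we analyze the case where all calls succeed.

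**Stage 1: fitting the cell means.** For $n=n_0,2n_0,\dots,N$, we find a function $f_n$, constant on the cells of $\mathcal C_n$, with
$$\sum_{C\in\mathcal C_n}[f_n-v]_C^2\le n^{-3}.$$
Use Lemma 3 on these cells with $M=4n+4$ and $p\equiv1$, so that $\rho_C=[v-u]_C$. An estimate corresponds to a function $f$ through $\hat\rho_C=[f-u]_C$.

For $n=n_0$, the zero estimate has error $O(n^{-3/2})$ by (8). For larger $n$, start from $f=f_{n/2}$. If $C$ lies in $C'\in\mathcal C_{n/2}$, then
$$|[f-v]_C|\le\frac{\pi_C}{\pi_{C'}}\,|[f-v]_{C'}|+\frac{4L}{n^2}.$$
So the initial error is again $O(n^{-3/2})$. Each $n$ needs $O(1)$ calls, and the stage has $O(N/\lambda)$ rejected probes.

Put $f=f_N$. For $C\in\mathcal C_N$ we have $[\,|f-v|\,]_C\le|[f-v]_C|+L/N^2$. The vector of the left-hand sides therefore has norm at most a known $r_0\asymp N^{-3/2}$. By Cauchy–Schwarz,
$$[(v-f)_+]_Y=O(1/N).\tag{9}$$

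**Stage 2: removing the overshoot.** The function $f$ may still exceed $v$ in many cells. We lower it in steps $i=1,\dots,J$, where $2^J\asymp\lambda$, while preserving (9). After step $i$, the function $f$ will be constant on the cells of $\mathcal C_{2^iN}$, and the vector of overshoots $o_C=[(f-v)_+]_C$ on these cells will have norm at most $r_i=16^{-i}r_0$. Stage 1 gives this for $i=0$.

In step $i$, put $n=2^iN$. Splitting cells cannot increase the norm of a nonnegative vector of integrals, so the overshoots on $\mathcal C_n$ have norm at most $r_{i-1}$. Arrange these cells into $M\asymp2^{-i}N$ groups of at most $4^i$ cells each. The vector of group totals $\omega_G=\sum_{C\subseteq G}o_C$ has norm at most $2^ir_{i-1}$.

With $p=\max\{f,u\}$, the vector in Lemma 3 is $\rho_G=[p-u]_G-\omega_G$. So $i+4$ calls give an estimate $\hat\omega$ with $\|\hat\omega-\omega\|\le r_i$. Taking positive parts, we may assume $\hat\omega\ge0$. On each cell $C\subseteq G$, lower $f$ by $\hat\omega_G/\pi_C+L/n$.

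Before this change, $f-v\le o_C/\pi_C+L/n$ on $C$. The new overshoot on $C$ is thus at most $(o_C-\hat\omega_G)_+$. Over a group, these numbers sum to at most $(\omega_G-\hat\omega_G)_+$. So the new norm is at most $r_i$, as required.

The left side of (9) grows by at most
$$4^i\|\hat\omega\|_1+\frac Ln\le4^i\sqrt M\,2^{i+1}r_{i-1}+\frac Ln=O\Big(\frac{2^{-i}}N\Big).$$
These increments are summable, so (9) persists. The stage has $O\big(\sum_i(i+4)2^{-i}N/\lambda\big)=O(N/\lambda)$ rejected probes. All radii used are at least $r_J\ge T^{-0.79}$, as Lemma 3 requires.

**Stage 3: selling.** Put $n=2^JN$. For $C\in\mathcal C_n$, post on $C\cap Y$ the price
$$\max\Big\{u,\ f-\frac1{nN\pi_C}-\frac{2L}n\Big\}.$$
If a price above $u$ is rejected in $C$, wait $\tau$ rounds and then return permanently to the price $u$ in $C$.

Call $C$ *good* if $o_C\le1/(nN)$. In a good cell, a price above $u$ is at most $v-L/n$, so it is accepted by Prop. 1. By (9), good cells cost $O(1/N)$ per round in expectation.

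There are at most $(r_JnN)^2=O(N/\lambda^6)$ other cells. Each has at most $\tau+1$ rejections of a price above $u$. Every other round in them costs at most $v-u$. By (8), this is $O(N\lambda^{-6}n_0^{-2})=O(1/N)$ per round in expectation. So Stage 3 costs $O(T/N+N/\lambda)$.

**The cost before Stage 3.** By the coupon collector bound, learning $u$ on $Y$ takes $O(T^{0.9}\lambda^2)$ rounds in expectation. Each probe takes $O(T^{0.35})$ unblocked rounds in expectation. So the expected number of rounds before Stage 3 is $O(T^{0.93})$.

A rejected probe and the round after it cost at most $2$ together. The bisections and blocked rounds have already been counted. Every other round costs $O(1/n_0)$, and $T^{0.93}/n_0=o(N/\lambda)$.

The total regret is $O(N/\lambda+T/N)=O(\sqrt{T/\log T})$. $\square$

## 7. Extensions and Discussion

### 7.1. On the Accuracy of Beliefs

With $K\asymp H$, the bound of Th. 1 keeps its order as long as $\beta\le1/H$. The next statement adapts the truthful lower bound of Mao et al. (2018). It shows that patience beyond $1/\beta$ cannot improve the learning term.

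**Proposition 5.** *For all $\gamma$, $T$ and $\beta\in(0,1]$, there are $P$ and $D$ at distance $\beta$ such that every algorithm has regret $\Omega(\min\{\beta T,(L\beta T)^{d/(d+1)}\})$ for some valuation and some optimal buyer strategy.*

*Proof.* Let $D$ be the point mass at the origin, and let $v(0)=0$. The buyer expects no future surplus, so truthful play is optimal.

Put $\varepsilon=\frac14\min\{1,(L^d/(\beta T))^{1/(d+1)}\}$. Take $n\ge\frac12(L/\varepsilon)^d$ grid points of spacing $\varepsilon/L$ in $[\frac12,1]\times[0,1]^{d-1}$. Let $P$ give each of them mass $\beta/n$ and give the rest to the origin. Choose their values independently and uniformly from $\{\frac14,\frac14+\varepsilon\}$.

The value at a point stays hidden until a price in $(\frac14,\frac14+\varepsilon]$ is offered there. That offer costs at least $1/8$ in expectation, and each earlier offer at the point costs at least $\varepsilon/2$. So a point visited $y$ times costs at least $\min\{y\varepsilon/2,1/8\}$. Since $y$ is binomial with mean $\beta T/n$, the total is $\Omega(\min\{\varepsilon\beta T,n\})$. $\square$

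For $\gamma=0$ beliefs are irrelevant. Prop. 5 with $\beta=1$ and Th. 1 then give $R^*=\Theta(T^{d/(d+1)})$. So the gains in Th. 1 and 3 are not explained by the i.i.d. assumption alone.

### 7.2. On Non-Lipschitz Valuations

Drutsa (2020, Sec. 6.2) leaves discontinuous valuations open and suggests that no-regret pricing may be impossible for them. Under correct beliefs, a single run with $A=\mathbb X$, $u=0$ and $\varepsilon=1$ applies to every measurable $v$. By Prop. 4, its regret is at most
$$6K\log_2K+21\,T/H.$$
Th. 2 with large $L$ gives the lower bound $\Omega(H+T/H)$ for $H\le T$. In this range, sublinear regret for arbitrary valuations is thus possible exactly when $H\to\infty$ and $H=o(T)$, apart from a logarithmic gap in the second condition.

### 7.3. Unknown Patience

Suppose that $\beta=0$ and the seller knows only a power of two $K_0\ge\max\{H,2\}$, which is the information PELS uses. Let $\mu=\mathbb E_Pv$. She first performs the bisection of Sec. 4.2 twice, with parameter $K_0$, the tariff of Sec. 7.2, and fees $7$ and $15$. This takes $O(K_0\log^2K_0)$ rounds. Since $\varepsilon=1$, Prop. 3(a) holds whatever is later done with the resulting levels $\ell$ and $\ell'$.

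It gives $0\le(\mu-\ell)S\le10$ and $(\mu-\ell')S\le18$. If $\ell'>0$, it also gives $(\mu-\ell')S\ge11$. In that case $1\le(\ell-\ell')S\le18$, and (1) shows that $54/(\ell-\ell')\in[H,54H]$. The seller rounds this number up to a power of two and uses it as $K$ in SLS. If $\ell'=0$, she uses $K_0$.

The condition $\mu H\ge40$ forces $\ell'>0$. For all such buyers with $H\le K_0$, this one algorithm has regret $O\big(K_0\log^2K_0+(LT/H)^{d/(d+1)}\big)$.

## 8. Conclusions

We studied non-parametric contextual pricing against a strategic buyer whose beliefs about future goods are correct. First, we determined the minimax regret up to logarithmic factors and found that moderate patience lowers it polynomially below the truthful rate. Second, in dimension one we showed that every fixed positive discount lowers it by a factor of exact order $\sqrt{\log T}$.

The algorithm behind the second result is asymptotic and needs $P$ and $\gamma$ exactly. For fixed $\gamma$ and $d\ge2$, our bounds differ by a factor $(\log T)^{1/(d+1)}$, and we do not know which is tight. We also do not know whether the logarithms in the additive term of Th. 1 can be removed.
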